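\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\spr}{\mathrm{st}_+}
\newcommand{\cp}{\mathrm{cp}}

\begin{document}
\begin{frontmatter}

\title{\bf SNT-Rank of Distance Matrices and CP-Rank of Matrix Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The SNT-rank of a symmetric nonnegative matrix $A$ is the least $k$ such that $A=BCB^T$ with $B$ and $C$ nonnegative and $C$ symmetric of order $k$. For $d\ge1$, we prove that an $n\times n$ matrix with zero diagonal, positive off-diagonal entries and at most $d+1$ negative eigenvalues has SNT-rank at least $\min\{2a+3b;\ 2^a3^b\ge n,\ b\le d\}$. This value is attained for all $n$ and $d$, and it gives the SNT-rank of the distance matrix $((i-j)^2)$ of every order. We also prove that a symmetric nonnegative matrix $A$ of rank $r$ satisfies $\cp(A^m)=r$ for all even $m\ge 2^{O(r^{18})}$, whatever its order and spectrum. The best threshold grows at least linearly in $r$.
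\end{abstract}

\end{frontmatter}

\section{Introduction and Notation}

The rank of a symmetric nonnegative matrix says little about the size of its nonnegative factorizations. In this work we study two situations in which the connection can be made exact. Both originate in the paper of Kokol Bukov\v{s}ek and \v{S}migoc \cite{KS}.

We write $\mc S_n^+$ for the set of symmetric nonnegative $n\times n$ matrices, and $\nu(A)$ for the number of negative eigenvalues of $A$. Inequalities between matrices, the absolute value $|X|$ and the negative part $X^-=(|X|-X)/2$ are entry-wise. Constants in $O(\cdot)$ are absolute.

The \emph{SNT-rank} $\spr(A)$ of $A\in\mc S_n^+$ is the least $k$ for which there is an \emph{SN-Trifactorization} $A=BCB^T$ with $B\ge0$ and $C\in\mc S_k^+$. We put $\spr(0)=0$. Requiring $C=I$ gives the completely positive rank $\cp(A)$. With $\rk_+$ denoting the nonnegative rank, we have
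\[\rk(A)\le\rk_+(A)\le\spr(A)\le\cp(A).\]

\subsection{Distance Matrices}

For a finite set $\mc X\subset\R^d$ let $\Delta(\mc X)=(\|x-y\|^2)_{x,y\in\mc X}$. The matrices $M_n=\Delta(\{1,\ldots,n\})$ have rank at most $3$ and unbounded nonnegative rank \cite{BL}. Hrube\v{s} \cite{Hr} showed that $\rk_+(M_n)$ grows logarithmically.

The bound $\spr(M_n)\le\lceil n/2\rceil+2$ appears in \cite{KS}. It was improved to $4\log_2n+4$ by Shitov (see \cite{CC}), and to $2\lceil\log_2n\rceil$ by Chauhan and Choudhury \cite{CC}, whose table of small cases leaves $n=12$ and $n=32$ undecided. The zero pattern of $M_n$ leads to Katona's problem \cite{KS2}, and gives a lower bound of about $3\log_3n$.

We determine exactly how this lower bound changes when inertia is taken into account. For $d\ge1$ define
\begin{align*}
f_d(k)&=\max\{2^a3^b;\ 2a+3b\le k,\ b\le d\},\\
s_d(n)&=\min\{2a+3b;\ 2^a3^b\ge n,\ b\le d\},
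\end{align*}
where $a$ and $b$ are nonnegative integers.

\begin{theorem}\label{thm:A}
Let $d\ge1$. If $A\in\mc S_n^+$ has zero diagonal, positive off-diagonal entries and $\nu(A)\le d+1$, then $\spr(A)\ge s_d(n)$. Equality holds for the distance matrix of some set of $n$ points in $\R^d$. Moreover, for $n\ge2$ and $t=\lceil\log_2n\rceil$,
\[
\spr(M_n)=s_1(n)=\begin{cases}2t-1&\text{if } n\le 3\cdot2^{t-2},\\ 2t&\text{otherwise.}\end{cases}
\]
\end{theorem}

Vandaele, Gillis and Glineur \cite{VGG} conjectured that $s_1(n)$ is also the extension complexity of the regular $n$-gon. Corollary \ref{cor:polygon} proves their formula within the class of formulations that have a quadratic certificate of containment in the circumscribed disc.

\subsection{Powers}

Example 2.4 of \cite{KS} exhibits a matrix with $\spr(A)>\spr(A^2)=\rk(A)$. Beasley and Laffey \cite{BL} had conjectured that $\rk_+(A^2)\le\rk(A)$ for every nonnegative square matrix, but this is false \cite[Section 4.3]{GG}. For $A\in\mc S_n^+$ of rank $r\ge2$, the general bound on the cp-rank \cite{HL,BB} gives $\cp(A^m)\le r(r+1)/2-1$ for even $m$. We show that the cp-rank reaches $r$ at an exponent that depends on $r$ alone.

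\begin{theorem}\label{thm:B}
There is an absolute constant $c_0$ such that every $A\in\mc S_n^+$ of rank $r$ satisfies $\cp(A^m)=r$ for all even $m\ge2^{c_0r^{18}}$. If $A$ is positive semidefinite, the same holds for odd $m\ge2^{c_0r^{18}}$.
\end{theorem}

Thus all four ranks coincide for these powers. For a fixed primitive matrix, large powers are easily factorized because the Perron term dominates, as in \cite[Theorem 3.1]{KS}. The exponent obtained in that way depends on the spectral gap and on the Perron vector.

The closest results we know concern factorizations without symmetry. Izhakian and Merlet \cite{IM} proved that the factor rank of the $m$-th power of an $n\times n$ tropical matrix is at most its tropical rank once $m>(n-1)^2$. Tikuisis \cite{Ti} proved that the positive cone of a finite-dimensional directed real vector space with Riesz interpolation is an increasing union of simplicial cones.

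\subsection{Overview}

Section \ref{sec:basic} collects elementary facts and upper bounds. Theorem \ref{thm:A} is proved in Section \ref{sec:zero}, and Theorem \ref{thm:B} in Section \ref{sec:powers}. These two sections are independent of each other. We end with open questions.

\section{Basic Observations}\label{sec:basic}

By \cite[Proposition 2.2]{KS}, the SNT-rank is subadditive and does not increase on passing to a principal submatrix. It is also unchanged when a row and the corresponding column are repeated.

The next lemma is the familiar folding construction. Versions of it appear in \cite{BN,KP,GG,Hr,VGG} and, for the SNT-rank, in \cite{KS,CC}.

\begin{lemma}\label{lem:fold}
For all $n$ we have $\spr(M_n)\le s_1(n)$. For all $n$ and $d\ge1$ there is a set $\mc X$ of $n$ points in $\R^d$ with $\spr(\Delta(\mc X))\le s_d(n)$.
\end{lemma}

\begin{proof}
Translate $\{1,\ldots,n\}$ so that it is symmetric about $0$. The identity
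\[(x-y)^2=(|x|-|y|)^2+4(x^+y^-+x^-y^+)\]
shows that $\spr(M_n)\le\spr(M_{\lceil n/2\rceil})+2$. Since $\spr(M_1)=0$ and $\spr(M_3)\le3$, the first claim follows.

Next, let $2^a3^b\ge n$ with $b\le d$. The case $b=0$ is already covered. For $b\ge1$, take $n$ points of the grid $\{1,2,3\}^{b-1}\times\{1,\ldots,3\cdot2^a\}$. Summing over the coordinates bounds the SNT-rank by $3(b-1)+2a+3$.
\end{proof}

\begin{lemma}\label{lem:f}
Let $d\ge1$ and $k\ge\max\{2,j\}$. For $j=1,2,3,4$, the ratio $f_d(k-j)/f_d(k)$ is at most $\frac34,\frac12,\frac38,\frac14$, respectively.
\end{lemma}

\begin{proof}
Appending a factor $2$ gives $f_d(k)\ge2f_d(k-2)$. In an optimal product for $k-1$, replace a factor $3$ by $2\cdot2$. If there is no factor $3$, replace a factor $2$ by $3$, and if the product is empty, replace it by $2$. This gives $f_d(k)\ge\frac43f_d(k-1)$. The other two bounds follow by combining these.
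\end{proof}

\section{Matrices with zero diagonal}\label{sec:zero}

Suppose that $A\in\mc S_n^+$ has zero diagonal. Let $\chi(A)$ be the chromatic number of its graph, that is, the least number of sets $\mc I$ with $A[\mc I,\mc I]=0$ that partition $\{1,\ldots,n\}$.

Let $A=BCB^T$ be an SN-Trifactorization. If $C_{vv}>0$, then column $v$ of $B$ is zero and can be removed. So we may assume that the positive entries of $C$ are the edges of a simple graph $\Gamma$. We say that row $i$ of $B$ \emph{uses} the vertex $v$ if $B_{iv}>0$. Since $A_{ii}=0$, no row uses two adjacent vertices.

When only the pattern matters, the most efficient graphs $\Gamma$ are unions of triangles. We first show that inertia limits what they can achieve.

\begin{lemma}\label{lem:triangles}
Let $d\ge1$ and $\nu(A)\le d+1$. If $\Gamma$ is a disjoint union of $t$ triangles, then $\chi(A)\le f_d(3t)$.
\end{lemma}

\begin{proof}
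We may assume $A\ne0$. Each $3\times3$ block of $C$ has zero trace and positive determinant, so it has two negative eigenvalues. Hence $C$ is negative definite on a subspace of codimension $t$. This subspace meets the row space of $B$ in dimension at least $\rk(B)-t$. Therefore
\begin{equation}\label{eq:rkB}
\rk(B)\le t+\nu(A)\le t+d+1.
\end{equation}

Consider a nonempty collection of nonzero rows of $B$ whose span has dimension $\ell$. We claim that it can be divided into at most
\[(4/3)^s(3/2)^{\ell-1}\]
classes, each of which uses at most one vertex from each of the first $s$ triangles. This is clear for $s=0$.

For $s\ge1$, suppose that the collection uses $j$ vertices of triangle $s$. If $j\le1$, we apply the induction hypothesis directly. Otherwise we split the collection into $j$ parts according to the vertex used, and put the rows that use none into the first part.

Each row uses at most one of the $j$ vertices. So the span of the collection projects onto all $j$ corresponding coordinates, while the span of a part projects onto a line. The span of each part thus has dimension at most $\ell-j+1$. Since
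\[j(2/3)^{j-1}=4/3\qquad\text{for }j=2\text{ and }j=3,\]
the claim follows by induction.

For $s=t$, every class indexes a zero principal submatrix of $A$, and zero rows can be added to any class. By \eqref{eq:rkB},
\[\chi(A)\le(4/3)^t(3/2)^{t+d}=2^{t-d}3^d.\]
If $t\ge d$, this is at most $f_d(3t)$. If $t<d$, we use $\chi(A)\le3^t\le f_d(3t)$.
\end{proof}

We reduce the general case to Lemma \ref{lem:triangles} by the branching commonly used to count maximal independent sets, a subject that goes back to Moon and Moser \cite{MM}. The function $f_d$ also occurs in the work of Palmer and Patk\'os \cite{PP} on graphs without large induced unions of triangles. Our graph $\Gamma$ is subject to no such restriction, since $\nu(C)$ can be much larger than $\nu(A)$.

\begin{theorem}\label{thm:chi}
Let $d\ge1$, and let $A\in\mc S_n^+$ have zero diagonal and $\nu(A)\le d+1$. Then $\chi(A)\le f_d(\spr(A))$.
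\end{theorem}

\begin{proof}
Write $f=f_d$. We prove $\chi(A)\le f(k)$ by induction on the size $k$ of an SN-Trifactorization. For $k\le1$ we have $A=0$. Let $k\ge2$. Isolated vertices of $\Gamma$ can be deleted, so we assume that there are none.

Suppose that the rows in a set $\mc I$ use no vertex from a set $\mc Z$. Deleting $\mc Z$, and then any vertices that have become isolated, leaves an SN-Trifactorization of $A[\mc I,\mc I]$. The induction hypothesis applies to it, since $\nu(A[\mc I,\mc I])\le\nu(A)$. In particular, for the rows that use $v$ we may delete $v$ and all its neighbours. We distinguish four cases, applying Lemma \ref{lem:f} in the first three.
\begin{enumerate}
\item Some vertex $v$ has degree at least $3$. Splitting the rows according to whether they use $v$ gives
\[\chi(A)\le f(k-4)+f(k-1)\le f(k).\]
\item Some vertex $v$ has a single neighbour $u$. For the rows that do not use $u$ we delete $u$ and $v$. For those that do, we delete $u$ and its neighbours. Thus $\chi(A)\le2f(k-2)\le f(k)$.
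\item Some component is a cycle of length at least $4$, with consecutive vertices $v,u,w,x$. For the rows that use $v$ we delete three vertices. For those that use $w$ but not $v$ we delete $v,u,w,x$. For the remaining rows we delete $v,u,w$. Hence
\[\chi(A)\le2f(k-3)+f(k-4)\le f(k).\]
\item Otherwise every component is a triangle, and Lemma \ref{lem:triangles} applies.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
If all off-diagonal entries are positive, then $\chi(A)=n$, and Theorem \ref{thm:chi} gives $\spr(A)\ge s_d(n)$.

Let the points of $\mc X\subset\R^d$ be the rows of $X$, let $h$ be the vector of their squared norms, and let $e$ be the vector of ones. Then
\[\Delta(\mc X)=he^T+eh^T-2XX^T,\]
so $\nu(\Delta(\mc X))\le d+1$. Both equalities now follow from Lemma \ref{lem:fold}.
\end{proof}

\begin{example}
We have $\spr(M_{12})=7$ and $\spr(M_{32})=10$, which settles the two undecided entries in \cite[Table 1]{CC}.
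\end{example}

A nonzero matrix in $\mc S_n^+$ has a positive eigenvalue, and a distance matrix in $\R^d$ has rank at most $d+2$. So we also obtain the exact trade-off between rank and SNT-rank for the pattern of a complete graph.

\begin{corollary}
Let $r\ge3$. Among the matrices in $\mc S_n^+$ with zero diagonal, positive off-diagonal entries and rank at most $r$, the least SNT-rank is $s_{r-2}(n)$.
\end{corollary}

An \emph{extended formulation of size $k$} of a polygon $P$ consists of affine functions $\ell_1,\ldots,\ell_k$ on an affine space and an affine map $\pi$ such that
\[P=\pi(\{z;\ \ell_1(z)\ge0,\ldots,\ell_k(z)\ge0\}).\]
We call it \emph{certified} if, for some $C\in\mc S_k^+$, we have the identity
\begin{equation}\label{eq:cert}
1-\|\pi(z)\|^2=\sum_{u,v}C_{uv}\ell_u(z)\ell_v(z).
\end{equation}

\begin{corollary}\label{cor:polygon}
The least size of a certified extended formulation of the regular $n$-gon inscribed in the unit circle is $s_1(n)$.
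\end{corollary}

\begin{proof}
Choose feasible preimages $z_i$ of the vertices $x_i$, and put $B_{iu}=\ell_u(z_i)$. Polarizing \eqref{eq:cert} gives
\[(BCB^T)_{ij}=1-x_i^Tx_j=\tfrac12\|x_i-x_j\|^2.\]
This matrix has rank $3$, so $k\ge s_1(n)$.

For the converse we check that the formulations by reflections \cite{KP,VGG} are certified. We do so for any $n$ equally spaced points on an arc of the circle. For $n\le3$, barycentric coordinates $\ell_i$ satisfy
\[1-\Big\|\sum_i\ell_ix_i\Big\|^2=\sum_{i<j}\|x_i-x_j\|^2\ell_i\ell_j.\]
For $n>3$, let $h$ be a unit normal of the axis of symmetry. Take a certified formulation, with projection $y$, for the $\lceil n/2\rceil$ points with $h^Tx_i\ge0$. Add a variable $\lambda$ with $0\le\lambda\le h^Ty$, and project to $x=y-2\lambda h$. The image is convex, contains all $n$ points and lies in their convex hull. Furthermore,
\[1-\|x\|^2=1-\|y\|^2+4\lambda(h^Ty-\lambda).\]
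Each halving costs two inequalities, so the size is at most $s_1(n)$.
\end{proof}

\section{Powers whose cp-rank equals rank}\label{sec:powers}

We begin with an example. It shows that the threshold in Theorem \ref{thm:B} has to grow with $r$, even for matrices all of whose powers have SNT-rank $r$.

\begin{example}\label{ex:girth}
Let $N$ be the vertex-edge incidence matrix of two cycles of odd length $g$ that share one vertex. It has $2g$ columns and full row rank $r=2g-1$. For $A=N^TN$ we have $A^j=N^T(NN^T)^{j-1}N$, so $\spr(A^j)=r$ for all $j\ge1$.

Suppose that $A^{2m}=UU^T$ with $U\ge0$ and $8m<g$. Measure the distance between two edges between their midpoints. An entry of $A^{2m}$ is positive precisely when this distance is at most $2m$. So the support of a column of $U$ has diameter at most $2m$, and lies in a ball that is isometric to a tree. In a tree, all pairs that realize the diameter of a set have the same midpoint. Each of the $2g$ edges is the midpoint of a pair at distance $2m$, and these pairs need different columns. Hence $\cp(A^{2m})>r$.
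\end{example}

We turn to the proof of Theorem \ref{thm:B}. The case $r\le1$ is trivial, so let $r\ge2$. By passing to $A^2$, it is enough to treat positive semidefinite matrices. Write
\[A=Q\Lambda Q^T,\qquad Q^TQ=I_r,\]
with $\Lambda$ positive diagonal, and denote the rows of $Q$ by $q_a$.

By Carath\'eodory's theorem, $I=\sum_aw_aq_a^Tq_a$ with weights $w_a\ge0$, of which at most $r^2$ are nonzero. Let $\tilde Q$ consist of the corresponding rows $\sqrt{w_a}q_a$. Then $\tilde A=\tilde Q\Lambda\tilde Q^T$ and $B=Q\Lambda\tilde Q^T$ are nonnegative, and $A^{m+2}=B\tilde A^mB^T$. We may therefore assume from now on that $n\le r^2$.

The proof has three steps. We find a range of exponents on which the entries of the powers of $A$ behave regularly. We then construct an orthonormal basis that gives an almost nonnegative factorization. Finally, we correct this basis.

\begin{lemma}\label{lem:times}
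Let $0<\eta\le1$ and $p\ge1$. There exist a positive diagonal matrix $D$, with spectral projections $P_\mu$, and integers $0=t_0<t_1<\cdots<t_p<m$ with $\log m=O(pr^8\log(r/\eta))$, such that:
\begin{enumerate}
\item $(\mu/\mu')^{t_1}\ge1/\eta$ for all eigenvalues $\mu>\mu'$ of $D$.
\item For $s=t_i$, $t=t_{i+1}$ and every $\mu$, both $QD^{-s}P_\mu\Lambda^tQ^T$ and $Q\Lambda^{-s}P_\mu D^tQ^T$ lie between $-\eta A^{t-s}$ and $(1+\eta)A^{t-s}$.
\item $Q\Lambda^{z-s}D^{-u}Q^T\ge0$ for all real $z\in[m,2m]$ and $s,u\in[0,t_p]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $1/\delta=\lceil c_1r/\eta\rceil$, where $c_1$ is a large absolute constant, and put $R=\delta^{-p-2}$ and $M=R^{r^6+1}$. For some $0\le j<r^2$, the interval $(M^{-2j-2},M^{-2j}]$ contains no number $|\log(\lambda/\lambda')|$ with $\lambda,\lambda'$ eigenvalues of $\Lambda$. Put $S=M^{2j+1}$. The eigenvalues then fall into clusters, with $|\log(\lambda/\lambda')|$ at most $1/(MS)$ within a cluster and greater than $M/S$ between clusters. We obtain $D$ from $\Lambda$ by replacing each eigenvalue with the smallest one in its cluster.

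Fix an entry $(a,b)$ and let $g_\mu(z)=q_aP_\mu(\Lambda D^{-1})^zq_b^T$. This is a linear combination of functions $e^{z\omega}$ with $0\le\omega\le1/(MS)$. Apply Newton's interpolation formula in $\omega$, together with the mean value theorem for divided differences. We get
\begin{equation}\label{eq:newton}
g_\mu(z)=\sum_{k<\rk(P_\mu)}\alpha_{\mu,k}\,z^ke^{z\xi_{\mu,k}(z)},\qquad 0\le\xi_{\mu,k}(z)\le\frac1{MS},
\end{equation}
with real constants $\alpha_{\mu,k}$. For $|z|\le2S$ the exponential factors are $1+O(\delta)$.

Consider the terms $\alpha_{\mu,k}z^k\mu^z$ with $\alpha_{\mu,k}\ne0$ on the interval $[RS/M,S]$. For two different terms, the logarithm of the absolute value of their ratio has derivative $z\log(\mu/\mu')+k-k'$ with respect to $\log z$. This derivative has constant sign and absolute value at least $1$. So the absolute value of the ratio lies in $[\delta,1/\delta]$ only on an interval whose endpoints have ratio at most $\delta^{-2}<R$.

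Over all entries $(a,b)$ there are fewer than $r^6/2$ such exceptional intervals. Divide $[RS/M,S]$ into $r^6$ intervals of the form $[T,RT]$, each with $T$ an integer. An exceptional interval meets at most two of them, so we can fix one, $J=[T,RT]$, that meets none. For each entry, either all $g_\mu$ vanish, and there is nothing to prove, or one term
\[\tau(z)=\alpha_{\mu_0,k_0}z^{k_0}\mu_0^z\]
exceeds all the others on $J$, in absolute value, by a factor of $1/\delta$.

Let $\sigma\in J$, and let $z/\sigma$ be within $2\delta$ of $0$ or of $1$. By \eqref{eq:newton},
\begin{equation}\label{eq:dom}
\mu^\sigma g_\mu(z)=\tau(\sigma)\big(\iota+O(r\delta)\big).
\end{equation}
Here $\iota=1$ if $\mu=\mu_0$ and either $k_0=0$ or $z/\sigma$ is near $1$. Otherwise $\iota=0$. When $z/\sigma$ is near $1$, the sum of the left-hand sides over $\mu$ is likewise $\tau(\sigma)(1+O(r\delta))$. For an integer $z=\sigma$ this sum is $(A^\sigma)_{ab}\ge0$. Hence $\tau>0$ on $J$.

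Put $t_i=T\delta^{-i}$ for $i\ge1$, and $m=T\delta^{-p-1}$. Item 1 holds because $(\mu/\mu')^{T}\ge e^R$. The entries in item 2 are $\mu^{t-s}g_\mu(t)$ and $\mu^{t-s}g_\mu(-s)$, and those in item 3 are $\sum_\mu\mu^{z-s-u}g_\mu(z-s)$. Both items thus follow from \eqref{eq:dom} and its summed form when $c_1$ is large. Finally, $m\le S\le M^{2r^2}$.
\end{proof}

We keep this notation and define
\[Y_i=Q\Lambda^{-t_i},\qquad X_i=\Lambda^{t_i}Q^T\qquad(0\le i\le p).\]
Then $X_iY_i=I$, and $Y_iX_j=A^{t_j-t_i}\ge0$ for $i<j$. We also put
\[\eta_k=(1+\eta)^k-1,\quad N=\lceil r^5\log(2/\eta)\rceil,\quad w=r(2N+1),\quad\zeta=\eta_{w+1}.\]

\begin{lemma}\label{lem:basis}
Suppose that $\zeta\le1$. After an orthogonal change of coordinates in $\R^r$ that keeps $D$ diagonal, we have for $j\ge i+2w+2$:
\begin{equation}\label{eq:basis}
|Y_i||X_j|\le4r^5\,Y_iX_j,\qquad |Y_i|X_j^-\le2\zeta r^5\,Y_iX_j.
\end{equation}
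\end{lemma}

\begin{proof}
Say that an $r\times r$ matrix $T$ has \emph{width} $k\ge1$ if
\[-\eta_kY_iX_j\le Y_iTX_j\le(1+\eta_k)Y_iX_j\qquad\text{whenever }j\ge i+k.\]
It suffices to check this for $j=i+k$, since we may multiply by powers of $A$. The matrices of width $k$ form a convex set that contains $0$ and is closed under $T\mapsto I-T$. Widths add under multiplication, because
\[Y_iTT'X_j=(Y_iTX_{i+k})(Y_{i+k}T'X_j).\]
If $v=q_aP_\mu$, then $v^Tv$ has width $2$. Indeed, for $t=t_{i+1}$ we have
\[Y_iv^TvX_{i+2}=(Y_iP_\mu D^tq_a^T)(q_aD^{-t}P_\mu X_{i+2}),\]
and item 2 of Lemma \ref{lem:times} applies to both factors.

There are at most $r^3$ vectors $v=q_aP_\mu$, and they satisfy $\sum v^Tv=I$. Choose $v_1,\ldots,v_r$ among them with the largest absolute determinant. By Cramer's rule, every $v$ is a combination of the $v_l$ with coefficients in $[-1,1]$. Hence
\[\|x\|^2=\sum_v(vx)^2\le r^4\sum_l(v_lx)^2\]
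for all columns $x$. So all eigenvalues of the Gram matrix of $v_1,\ldots,v_r$, and of its principal submatrices, are at least $r^{-4}$.

Let $E_l$ be the orthogonal projection onto $\{v_1,\ldots,v_{l-1}\}^\perp$. The matrix $W=I-\frac1r\sum_{j<l}v_j^Tv_j$ has width $2$. Its eigenvalues $z\ne1$ lie in $[0,1-r^{-5}]$, so $z^N\le\eta/2$. Taking the product over these eigenvalues, we have
\[E_l=\prod_{z\ne1}\frac{W^N-z^NI}{1-z^N}.\]
Each factor has width $2N+1$, since $(1-z^N)^{-1}\le1+\eta$. Thus $E_l$ has width $w$.

We use the Gram--Schmidt basis $e_l=v_lE_l/\|v_lE_l\|$, noting that $\|v_lE_l\|^2\ge r^{-4}$. Every $v_l$ is an eigenvector of $D$, and hence so is every $e_l$.

Fix $l$ and write $v_l=q_aP_\mu$. Let $y$ be row $b$ of $Y_i$, let $x$ be column $b'$ of $X_j$, and put $t=t_{i+w+1}$. The numbers
\[\alpha=\mu^t\,yE_lv_l^T,\qquad\beta=\mu^{-t}\,v_lE_lx\]
are, respectively, the entries $(b,a)$ and $(a,b')$ of
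\[(Y_iE_lX_{i+w})(Y_{i+w}P_\mu D^tQ^T),\qquad(QD^{-t}P_\mu X_{i+w+2})(Y_{i+w+2}E_lX_j).\]
Therefore $\alpha$ and $\beta$ are multiples of $(A^{t-t_i})_{ba}$ and $(A^{t_j-t})_{ab'}$ with factors in $[-\zeta,2]$. The product of these two entries is at most $yx$.

In the new coordinates, $y_lx_l=\alpha\beta/\|v_lE_l\|^2$, and $x_l$ has the sign of $\beta$. So $|y_lx_l|\le4r^4\,yx$ always, and $|y_lx_l|\le2\zeta r^4\,yx$ when $x_l<0$. Summing over $l$ gives \eqref{eq:basis}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Put $\rho=16r^7$, $c=\rho^{-r-1}$ and $\varepsilon=c/4$. Take $\eta=r^{-c_2r}$, with an absolute constant $c_2$ so large that
\begin{equation}\label{eq:par}
\eta\rho^2\le\tfrac12,\qquad 8\zeta r^5\le\varepsilon.
\end{equation}
This is possible because $w=O(r^6\log(2/\eta))$. Let $\ell=2w+4$ and $p=(r+3)\ell$, and apply Lemmas \ref{lem:times} and \ref{lem:basis}. Then $p=O(r^8\log r)$, so
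\[\log m=O(r^{17}\log^2r)=O(r^{18}).\]
We work in the new coordinates, in which $D=\mathrm{diag}(\mu_1,\ldots,\mu_r)$ still commutes with $\Lambda$.

\emph{Step 1: a bound for error terms.} Let
\[G=|Q^T||Q|,\qquad G_t=D^tGD^{-t}=|D^tQ^T||QD^{-t}|.\]
The matrix $G$ is symmetric, with unit diagonal and entries in $[0,1]$. For $t=t_j$ with $0<j<p$, summing item 2 of Lemma \ref{lem:times} over $\mu$ gives
\[|D^tQ^T|\le2r\,|X_{j-1}|(Y_{j-1}X_j),\qquad|QD^{-t}|\le2r\,(Y_jX_{j+1})|Y_{j+1}|.\]
Put $u_k=t_{k\ell-1}$. Together with \eqref{eq:basis}, these inequalities show that
\[|Y_{(k-1)\ell}|\,G_{u_k}\le\rho\,(Y_{(k-1)\ell}X_{k\ell})\,|Y_{k\ell}|.\]
Iterating, and using \eqref{eq:basis} once more, we obtain
\begin{align}
|Y_0|\,G_{u_1}|X_{2\ell}|&\le\rho^2\,Y_0X_{2\ell},\label{eq:one}\\
|Y_{2\ell}|\,G_{u_3}G_{u_4}\cdots G_{u_{r+2}}|X_p|&\le\rho^{r+1}\,Y_{2\ell}X_p.\label{eq:many}
\end{align}

\emph{Step 2: removing negative entries.} Let $G'$ agree with $G$ in the positions $(l,j)$ with $\mu_l>\mu_j$, and be zero elsewhere. Put
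\[\Theta_0=G-G'-I\ge0,\qquad F_0=I+\varepsilon\Theta_0,\qquad X=X_{2\ell}.\]
Item 1 of Lemma \ref{lem:times} gives $G'\le\eta G_{u_1}\le\eta GG_{u_1}$. Recall that $Y_0=Q$. Multiplying \eqref{eq:one} and \eqref{eq:basis} on the left by $|Q^T|$, we find
\[G'|X|\le\eta\rho^2G|X|,\qquad GX^-\le2\zeta r^5G|X|.\]
Since $\varepsilon(G-G')\le F_0\le G$, it follows from \eqref{eq:par} that
\begin{equation}\label{eq:F0}
F_0X=F_0|X|-2F_0X^-\ge\big(\varepsilon(1-\eta\rho^2)-4\zeta r^5\big)G|X|\ge0.
\end{equation}

\emph{Step 3: making the basis obtuse.} Put $u=u_{r+2}$ and
\[H_{lj}=G_{lj}\min\{\mu_l/\mu_j,\ \mu_j/\mu_l\}^u.\]
The matrix $H$ is symmetric, with unit diagonal and entries in $[0,1]$. It satisfies $H\le G_t$ for $0\le t\le u$. Let $K_{lj}$ be the largest product of entries of $H$ along a walk from $l$ to $j$. Then $K$ is symmetric, has entries in $[0,1]$, and
\[K^2\le rK,\qquad H\le K\le H^r\le G_{u_3}\cdots G_{u_{r+2}}.\]
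Let $L$ agree with $K$ in the positions with $\mu_l\ge\mu_j$, and be zero elsewhere. With $\Theta=D^u\Theta_0D^{-u}$ and $V=D^{-u}LD^u$ we have
\[0\le\Theta\le K,\qquad0\le V\le K,\qquad K\le L+L^T\le2K.\]
Define
\[F=(I+\varepsilon\Theta)(I-cL)=D^uF_0(I-cV)D^{-u}.\]
For $z\in[m,2m]$,
\[F\Lambda^zQ^T=D^u\,(F_0X_{2\ell})\,\big(Y_{2\ell}(I-cV)X_p\big)\,\big(Y_pD^{-u}\Lambda^zQ^T\big).\]
The three bracketed factors are nonnegative by \eqref{eq:F0}, \eqref{eq:many} and item 3 of Lemma \ref{lem:times}, respectively. So $F\Lambda^zQ^T\ge0$.

Now expand
\[FF^T=(I+\varepsilon\Theta)(I-cL)(I-cL^T)(I+\varepsilon\Theta^T).\]
The first-order part, $\varepsilon(\Theta+\Theta^T)-c(L+L^T)$, lies between $-2cK$ and $-cK/2$. Each of the $11$ terms of higher order is at most $c^2rK$ in absolute value, and $11c^2r\le c/2$. Hence
\[FF^T=I-Z,\qquad 0\le Z\le3cK.\]

\emph{Step 4: the factorization.} The spectral radius of $Z$ is at most $3cr<1$, so the binomial series shows that $(I-Z)^{-1/2}\ge0$. The matrix $(I-Z)^{-1/2}F$ is orthogonal. Therefore
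\[U^T=(I-Z)^{-1/2}F\Lambda^zQ^T\]
is a nonnegative matrix with $r$ rows, and $UU^T=Q\Lambda^{2z}Q^T$. Taking $z=m$ and $z=m+\frac12$ gives $\cp(A^{2m})=\cp(A^{2m+1})=r$. All larger exponents follow, since $A^j=UU^T$ implies $A^{j+2}=(AU)(AU)^T$.
\end{proof}

\section{Conclusion and open questions}

We have found the least SNT-rank of a distance matrix of $n$ points in every dimension, and an exponent, depending only on the rank, beyond which even powers have cp-rank equal to rank. The following questions are not settled here.
\begin{enumerate}
\item Is $\rk_+(M_n)=s_1(n)$? The proof of Theorem \ref{thm:chi} relies on the graph and the inertia of the middle factor, and does not apply to general nonnegative factorizations. For the same reason, Corollary \ref{cor:polygon} leaves the full conjecture of \cite{VGG} open.
\item The best threshold in Theorem \ref{thm:B} lies between the linear bound of Example \ref{ex:girth} and $2^{O(r^{18})}$. Is it bounded by a polynomial in $r$?
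\item Which sets $\mc X$ of $n$ real numbers satisfy $\spr(\Delta(\mc X))=s_1(n)$?
\end{enumerate}

\end{document}
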